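\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\begin{document}
\title{The Sharp Gap between LINE and Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LINE~\cite{line} embeds a network in $d$ dimensions by negative sampling.
Wang, Wang and Ye~\cite{wwy} identify its two variants, LINE(1st) and LINE(2nd), with factorizations of a shifted Pointwise Mutual Information (PMI) matrix.
Their argument treats the inner products as free variables, which they are not when $d$ is small.
We determine how much of the equivalence survives on networks with bounded PMI.
Suppose that LINE in dimension $d$ comes within $\eps$ of the unconstrained minimum of its objective.
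For LINE(2nd), the truncated SVD of rank $Ld$ then comes within $O((\sqrt d\,\eps)^{2L/(2L+1)})$, and we construct networks that attain this bound.
The exponents $2/3,4/5,6/7,\dots$ are thus optimal, and no constant-factor increase in rank gives a constant-factor equivalence.
For LINE(1st) with one negative sample, the sharp bound is $\eps^{3/4}+\min\{\eps^{1/2},d^{1/3}\eps^{5/6}\}$, and extra rank does not improve it.
All our examples are regular and undirected, with weights as close to $1$ as desired.
\end{abstract}

\section{Notation and Definition}
A network has vertex set $\mathcal V=\{1,\dots,n\}$ and a weight $w_{ij}$ on every ordered pair, loops included.
Put $vol=\sum_{i,j}w_{ij}$, $p_i=deg^+(i)/vol$ and $q_j=deg^-(j)/vol$, where $deg^+$ and $deg^-$ are the weighted out-degree and in-degree.
The \emph{mass} of $S\subseteq\mathcal V$ is $p(S)=\sum_{i\in S}p_i$.
The network is \emph{undirected} if $w_{ij}=w_{ji}$, and \emph{regular} if $p$ and $q$ are uniform.
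With $k\ge1$ negative samples, the matrix derived in~\cite{wwy} is\footnote{The stationarity equations of~\cite{wwy} give this same matrix for both variants. For LINE(1st) it is rewritten there as $2PMI-\log k$, but that factor $2$ arises inside the logarithm. We use the stationarity equation itself.}
\[
M_{ij}=PMI(i,j)-\log k,\qquad PMI(i,j)=\log\frac{w_{ij}}{vol\cdot p_iq_j}.
\]
We fix an arbitrary $B>0$ and \emph{assume throughout that $|PMI(i,j)|\le B$ for all $i,j$}.
Hence $|M_{ij}|\le b:=B+\log k$.
This assumption limits our upper bounds, which say nothing when $M$ has entries $-\infty$, and it strengthens our lower bounds.

Let $X$ be the matrix of inner products and let $\sigma$ be the sigmoid function.
The objective of~\cite{wwy}, divided by $vol$, is\footnote{LINE itself draws negative samples by the $3/4$ power of the out-degree. On regular networks this is the same distribution, so our lower bounds cover it too.}
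\[
\mathcal O(X)=-\sum_{i,j}\Big[\frac{w_{ij}}{vol}\log\sigma(X_{ij})+k\,p_iq_j\log\sigma(-X_{ij})\Big].
\]
Its unconstrained minimizer is $M$, and the \emph{error} of $X$ is $\Err(X)=\mathcal O(X)-\mathcal O(M)$.
LINE(2nd) uses $X=V^TU$ and LINE(1st) uses $X=V^TV$, where the columns of $V,U\in\mathbb R^{d\times n}$ are the vertex and context embeddings.
Their least errors are denoted by $\eps^{(2)}_d$ and $\eps^{(1)}_d$.
Both are attained, since $\mathcal O$ is coercive in $X$.

To define matrix factorization, let $\langle X,Y\rangle=\sum_{i,j}p_iq_jX_{ij}Y_{ij}$ and $\|X\|^2=\langle X,X\rangle$.
Let $M^{(2)}_D$ be any matrix of rank at most $D$ nearest to $M$ in this norm.
It is computed from the SVD of $(\sqrt{p_iq_j}M_{ij})$, and on a regular network it is the usual truncated SVD of $M$.
On an undirected network, let $M^{(1)}_D$ be any nearest positive semidefinite (PSD) matrix of rank at most $D$.

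The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $B$, $k$ and the parameters $L,\gamma$ of Theorem~\ref{th2}.
They never depend on $n$, $d$ or $D$.

\section{Proof}
The identification of negative sampling with factoring $M$ is due to Levy and Goldberg~\cite{lg}, and was carried over to networks in~\cite{wwy,netmf}.
In low dimension the two problems have different losses~\cite{lg,lb}.
On sparse graphs, logistic factorizations can be far more accurate than the SVD~\cite{cmst}.
Karkada et al.~\cite{ksbd} solve a Taylor approximation of the objective, and attribute the weakness of the SVD to the divergence of PMI on rare pairs.
Li et al.~\cite{lzyz} bound a contrastive loss through the spectral decay of PMI.
We study the converse direction, for which we know of no earlier sharp bound, and we find a polynomial gap even when no pair is rare.
For the related entrywise $\ell_1$ loss, Song et al.~\cite{swz} record that the SVD is an $n$-approximation, and give a bad example with an entry of size $n$.

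Our upper bounds use the reweighting theorem of Cohen et al.~\cite{cohen}, and recurse on the leftover rows as bicriteria algorithms do~\cite{cgklpw}.
We treat LINE(2nd) first, because the proof for LINE(1st) reuses its two lemmas.

\subsection{Gap between LINE(2nd) and Matrix Factorization}
We give LINE(2nd) $d$ dimensions and the factorization about $L$ times as many.

\begin{theorem}\label{th2}
Fix an integer $L\ge1$ and $\gamma\in(0,1]$.

(a) If $D\ge Ld$, then every network satisfies
\[
\Err(M^{(2)}_D)\lesssim\big(\sqrt d\,\eps^{(2)}_d\big)^{2L/(2L+1)},
\]
and every regular network with $n\ge d$ also satisfies
\[
\Err(M^{(2)}_D)\lesssim\sqrt d\,(n/d)^{1/(2L)}\,\eps^{(2)}_d .
\]

(b) Let $d\ge4(L+1)/\gamma$ and $D\le(L+1-\gamma)d$.
Let $T\ge1$ be an integer, with $T\ge\sqrt d$ if $L\ge2$.
There is a regular undirected network with $n\asymp dT^{2L}$ such that
\[
\eps^{(2)}_d\lesssim T^{-2L-1}/\sqrt d\qquad\text{and}\qquad \Err(Y)\gtrsim T^{-2L}
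\]
for every $Y$ whose column space lies in that of $M^{(2)}_D$.
\end{theorem}

Part (b) matches both bounds of part (a).
It holds even if we keep only the vertex embeddings from the SVD and retrain all context embeddings with the objective of LINE.

We start from the shape of that objective.
Put $h(z)=\min\{z^2,|z|\}$ and $H(Z)=\sum_{i,j}p_iq_jh(Z_{ij})$.

\begin{lemma}\label{huber}
For every $X$ we have $\Err(X)\asymp H(X-M)\le\|X-M\|^2$.
If $|G_{ij}|\le1$ for all $i,j$, then every $Z$ satisfies
\begin{equation}\label{test}
H(Z)\ge\langle Z,G\rangle-\|G\|^2/4 .
\end{equation}
Consequently, if $|G_{ij}|\lesssim1$, $\|G\|^2\lesssim\tau$ and $\langle Z,G\rangle\gtrsim\tau$, then $H(Z)\gtrsim\tau$.
\end{lemma}
\begin{proof}
We have $\mathcal O(X)=k\sum p_iq_jf_{M_{ij}}(X_{ij})$, where $f_m(x)=e^m\log(1+e^{-x})+\log(1+e^x)$.
Here $f_m'(m)=0$, $|f_m'|\le1+e^b$, and $f_m''(x)=(1+e^m)\sigma(x)\sigma(-x)$ is positive everywhere and $\asymp1$ for $|x-m|\le1$.
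Hence $f_m(x)-f_m(m)\asymp h(x-m)$.
For $|g|\le1$ we have $zg\le z^2+g^2/4$ and $zg\le|z|$, which gives Eq.~\ref{test}.
For the last claim, apply Eq.~\ref{test} to a small constant multiple of $G$.
\end{proof}

So LINE pays only linearly for a large inner product, while the SVD pays quadratically.
The next lemma controls this difference outside a small set of rows.

\begin{lemma}\label{trim}
Let $X$ have rank at most $d$, let $S\subseteq\mathcal V$ and let $\lambda>0$.
Put $h_j=\sum_ip_ih(X_{ij}-M_{ij})$ and $m_j=(\sum_{i\in S}p_iM_{ij}^2)^{1/2}$.
There is $S'\subseteq S$ with $p(S')\le d/\lambda^2$ such that, for every $j$,
\begin{equation}\label{col}
\min\Big\{\sum_{i\in S\setminus S'}p_i(X_{ij}-M_{ij})^2,\ m_j^2\Big\}\le(1+b+2\lambda m_j)\,h_j .
\end{equation}
If $p$ is uniform and $\lambda=\sqrt n$, we may take $S'=\emptyset$.
\end{lemma}
\begin{proof}
Theorem~2 of~\cite{cohen} states that, for a matrix $A$ with $d$ columns and numbers $c_i>0$, there is $W=\operatorname{diag}(\omega_i)$ with $0\le\omega_i\le1$ such that $\sum_{i:\,\omega_i\ne1}c_i\le d$ and the $i$-th leverage score of $WA$ is at most $c_i$.
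The latter means $(WAx)_i^2\le c_i\|WAx\|_2^2$ for all $x$.
Write $X=V^TU$, and apply this to $A=(\sqrt{p_i}\,V_{li})_{i\in S,\,l\le d}$ with $c_i=\lambda^2p_i$.
Then $S'=\{i\in S:\omega_i\ne1\}$ has mass at most $d/\lambda^2$, and
\[
\omega_i|X_{ij}|\le\lambda\Big(\sum_{l\in S}p_l\omega_l^2X_{lj}^2\Big)^{1/2}\qquad(i\in S,\ j\in\mathcal V).
\]
For uniform $p$ and $\lambda=\sqrt n$, this holds trivially with all $\omega_i=1$.

Fix $j$, and put $z_i=X_{ij}-M_{ij}$ and $y=(\sum_{i\in S}p_i\omega_i^2z_i^2)^{1/2}$.
The triangle inequality gives $\omega_i|z_i|\le b+\lambda(y+m_j)$.
Since $\omega_i^2z_i^2\le(1+\omega_i|z_i|)h(z_i)$, we get
\[
y^2\le(1+b+\lambda y+\lambda m_j)\,h_j .
\]
If $y\le m_j$ we are done, because the sum in Eq.~\ref{col} is at most $y^2$.
If $y>m_j$, multiplying by $m_j^2/y^2$ gives $m_j^2\le(1+b+2\lambda m_j)h_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}(a)]
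Let $X$ attain $\eps=\eps^{(2)}_d$, and let $T\ge1$ be real.
Put $S_0=\mathcal V$.
For $l=0,\dots,L-1$, apply Lemma~\ref{trim} to $S_l$ with $\lambda=\sqrt d\,T^{l+1}$, and call the resulting subset $S_{l+1}$.
Then $p(S_l)\le T^{-2l}$, so $\lambda m_j\le b\sqrt d\,T$ at every step.

Define $Y$ as follows.
On the rows $S_l\setminus S_{l+1}$, each column of $Y$ is either the column of $X$ or zero, whichever is closer to $M$.
On the rows $S_L$, it is zero.
Each of the $L$ blocks has rank at most $d$, so $Y$ has rank at most $D$.
Summing Eq.~\ref{col} with weights $q_j$ and using Lemma~\ref{huber},
\[
\Err(M^{(2)}_D)\lesssim\|M-M^{(2)}_D\|^2\le\|M-Y\|^2\lesssim\sqrt d\,T\eps+p(S_L).
\]
If $0<\sqrt d\,\eps<1$, the choice $T=(\sqrt d\,\eps)^{-1/(2L+1)}$ gives the first bound.
If $\eps=0$ then $M^{(2)}_D=M$, and if $\sqrt d\,\eps\ge1$ we use $\|M-M^{(2)}_D\|\le b$.
For the second bound take $T=(n/d)^{1/(2L)}$.
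The last step then has $\lambda=\sqrt n$, so $S_L=\emptyset$.
\end{proof}

The idea of part (b) is visible in the rank-one matrix $\left(\begin{smallmatrix}1/T&1\\1&T\end{smallmatrix}\right)$, on two classes of masses about $1$ and $T^{-2}$.
Erasing the entry $T$ leaves a bounded matrix.
LINE pays only about $T^{-3}$ to put that entry back, whereas the second squared singular value is about $T^{-2}$.
We use $L+1$ classes, and gain the factor $\sqrt d$ by making the costliest erased blocks diagonal.
This last device resembles the folklore fact that changing the diagonal of a symmetric Hadamard matrix can halve its rank.

\begin{proof}[Proof of Theorem~\ref{th2}(b)]
\emph{Step 1: the blocks.}
Let $r\ge1$ be the largest power of $4$ with $r\le\gamma d/(4(L+1))$, and let $K=\lfloor(d-2)/r\rfloor$.
Then $r\asymp d$ and $K\asymp1$.
Since $(K-1)r\ge d-4r$, we have
\begin{equation}\label{count}
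Kr+2\le d,\qquad (K-1)(L+1)r\ge D .
\end{equation}
The $4\times4$ matrices $F_0=\frac12\one\one^T-I$ and $J_0=I-2e_1e_1^T$ are symmetric and orthogonal.
All entries of $F_0$ and of $F_0J_0F_0=I-2(F_0e_1)(F_0e_1)^T$ are $\pm\frac12$.
Let $F,J$ be the $r\times r$ tensor powers of $F_0,J_0$, and put $R=FJ$ and $C_m=R^mJ$ for $m\in\mathbb Z$.
Since $JRJ=R^{-1}$, every $C_m$ is symmetric and orthogonal, and
\begin{equation}\label{shift}
R^{a}C_m=C_{m+a}=C_mR^{-a}.
\end{equation}
The matrix $C_0=J$ is diagonal, while $C_1=F$ and $C_2=FJF$ have entries $\pm r^{-1/2}$.

\emph{Step 2: the vertices and two matrices.}
A \emph{type} $(g,a,x,s)$ consists of a group $g\in\{1,\dots,K\}$, a level $a\in\{0,\dots,L\}$, an index $x\in\{1,\dots,r\}$ and a sign $s=\pm1$.
Take $T^{2(L-a)}$ vertices of each type, so that $n\asymp dT^{2L}$.
Under the uniform distribution, a type of level $a$ has mass $\nu T^{-2a}$, where $\nu=T^{2L}/n\asymp1/r$.
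Put $\beta_1=B/8$ and $\beta_g=B/4$ for $g\ge2$.
For $i$ of type $(g,a,x,s)$ and $j$ of type $(g',a',x',s')$, define the symmetric matrices
\begin{align*}
X^\circ_{ij}&=\one[g=g']\,\beta_g\,ss'\sqrt r\;T^{a+a'-L}\,(C_{L+1-a-a'})_{xx'},\\
M^\circ_{ij}&=\one[a+a'\le L]\,X^\circ_{ij}.
\end{align*}
As $C_{L+1-a-a'}=R^{-a}C_{L+1-a'}$, the rank of $X^\circ$ is at most $Kr$.

We claim that $|M^\circ_{ij}|\le\beta_g$.
For $a+a'\in\{L-1,L\}$ this follows from the entries of $C_2$ and $C_1$.
Smaller sums occur only if $L\ge2$, and then it follows from $T\ge\sqrt r$.

A pair of levels with $a+a'=m>L$ contributes
\[
4\sum_g\beta_g\cdot\nu^2\sqrt r\;T^{-m-L}\sum_{x,x'}|(C_{L+1-m})_{xx'}|
\]
to $n^{-2}\sum_{i,j}|X^\circ_{ij}-M^\circ_{ij}|$.
For $m=L+1$ the sum over $x,x'$ equals $r$.
For $m\ge L+2$ it is at most $r^{3/2}$, and in that case $L\ge2$ and $T\ge\sqrt d$.
Therefore
\begin{equation}\label{l1}
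n^{-2}\sum_{i,j}|X^\circ_{ij}-M^\circ_{ij}|\lesssim T^{-2L-1}/\sqrt d .
\end{equation}

\emph{Step 3: the network.}
By the symmetric case of Sinkhorn's theorem~\cite{sinkhorn}, for a symmetric matrix $P$ with positive entries there is a unique positive diagonal $\Lambda$ making $\Lambda P\Lambda$ doubly stochastic.
So there is a unique $\alpha\in\mathbb R^n$ for which the weights
\[
w_{ij}=\exp(M^\circ_{ij}+\alpha_i+\alpha_j)
\]
have all row sums equal to $n$.
This network is regular and undirected, and $PMI(i,j)=\log w_{ij}$.
Let $\zeta$ be the mean of the numbers $e^{\alpha_i}$.
The row sums show that every $e^{\alpha_i}\zeta$ lies in $[e^{-B/4},e^{B/4}]$, and so does their mean $\zeta^2$.
Hence $|\alpha_i+\alpha_j|\le3B/4$ and $|PMI(i,j)|\le B$.

We have $M=M^\circ+A$, where $A_{ij}=\alpha_i+\alpha_j-\log k$ has rank at most $2$.
By Eq.~\ref{count}, $X^\circ+A$ has rank at most $d$.
Lemma~\ref{huber} and Eq.~\ref{l1} now give the bound on $\eps^{(2)}_d$.

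Fix an involution of $\mathcal V$ that flips the sign $s$ and keeps $g,a,x$.
It preserves $M^\circ$, so by uniqueness it preserves $\alpha$.
Thus $A$ annihilates every vector that is odd under this involution.

\emph{Step 4: directions that the SVD discards.}
The matrix $\Delta=(\one[a+a'\le L])_{0\le a,a'\le L}$ is symmetric and invertible.
Let $\xi$ be an eigenvector with eigenvalue $\mu$.
For a group $g$ and $y\in\mathbb R^r$, let $\varphi_{g,\xi,y}\in\mathbb R^n$ take the value $sT^a\xi_a(R^{-a}y)_x$ on type $(g,a,x,s)$, and the value $0$ outside group $g$.
This vector is odd.
By Eq.~\ref{shift}, $C_{L+1-a-a'}R^{-a'}=R^{-a}C_{L+1}$ does not depend on $a'$.
Summing over types therefore gives
\[
M\varphi_{g,\xi,y}=M^\circ\varphi_{g,\xi,y}=\kappa\beta_g\mu\;\varphi_{g,\xi,C_{L+1}y},\qquad\kappa=2n\nu\sqrt r\,T^{-L}.
\]
Since $C_{L+1}^2=I$, we get $M^2\varphi_{g,\xi,y}=(\kappa\beta_g\mu)^2\varphi_{g,\xi,y}$.
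As $\xi$ and $y$ range over bases, each group supplies $(L+1)r$ independent eigenvectors of $M^2$.

Now fix a unit eigenvector $\xi$ with $|\mu|$ minimal, a choice that depends only on $L$.
By Eq.~\ref{count}, the groups $g\ge2$ supply at least $D$ singular values of $M$ strictly larger than $\kappa\beta_1|\mu|$.
By the Eckart--Young theorem, every $\varphi_{1,\xi,y}$ is therefore orthogonal to the column space of $M^{(2)}_D$.

We also need $\sum_a\xi_a\ne0$.
For $0\le t<L$, the equation $\Delta\xi=\mu\xi$ gives
\[
\xi_0+\dots+\xi_t=\mu\xi_{L-t},\qquad \xi_{L-t}=\mu(\xi_t-\xi_{t+1}).
\]
So $\xi_0=\dots=\xi_t=0$ forces $\xi_{t+1}=0$, and hence $\xi_0\ne0$.
Thus $\sum_a\xi_a=\mu\xi_0\neq0$, and we choose the sign of $\xi$ to make this sum positive.

\emph{Step 5: the error.}
Put $G_{ij}=\xi_aM^\circ_{ij}/\beta_1$ if $i,j$ lie in group $1$, $i$ has level $a$ and $j$ has level $0$.
Put $G_{ij}=0$ otherwise.
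Then $|G_{ij}|\le1$, and every column of $G$ has the form $\varphi_{1,\xi,y}$.
Hence $\langle A,G\rangle=0$, and $\langle Y,G\rangle=0$ for every $Y$ in the statement.
Within group $1$, each pair of levels $(a,0)$ contributes the same amount $\tau=4\nu^2r^2T^{-2L}\asymp T^{-2L}$ to $\|M^\circ/\beta_1\|^2$.
So
\[
\|G\|^2=\tau,\qquad\langle M-Y,G\rangle=\langle M^\circ,G\rangle=\beta_1\tau\sum_a\xi_a\gtrsim\tau .
\]
Lemma~\ref{huber} gives $\Err(Y)\gtrsim T^{-2L}$.
\end{proof}

To sum up, let $d\ge4(L+1)/\gamma$ and $Ld\le D\le(L+1-\gamma)d$.
Taking $T=\lceil C(\sqrt d\,\eps)^{-1/(2L+1)}\rceil$ with a large constant $C$, we obtain the worst case over all networks:
\begin{equation}
\sup\big\{\Err(M^{(2)}_D):\eps^{(2)}_d\le\eps\big\}\asymp(\sqrt d\,\eps)^{2L/(2L+1)} .
\end{equation}
For $L=1$ this holds in the whole nontrivial range $0<\eps\le d^{-1/2}$.
For $L\ge2$ we have proved it for $0<\eps\le d^{-L-1}$, and we do not claim sharpness for larger $\eps$.
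In particular, when $D=d\ge8$ the error of the SVD can be of order $\sqrt n$ times that of LINE(2nd), and on regular networks it is never worse.

\subsection{Gap between LINE(1st) and Matrix Factorization}
Here the network is undirected, so $p=q$, and both methods produce PSD matrices.
Davison and Austern~\cite{da} showed that this restriction can lose information.
We show that it also changes the exponent.
Put
\[
\psi_d(\eps)=\eps^{3/4}+\min\{\eps^{1/2},\,d^{1/3}\eps^{5/6}\}.
\]

\begin{theorem}\label{th1}
Let $k=1$ and $0<\eps\le1$.

(a) If $\eps^{(1)}_d\le\eps$ and $D\ge d$, then $\Err(M^{(1)}_D)\lesssim\psi_d(\eps)$.

(b) For every $d\ge2$ there is a regular undirected network with $\eps^{(1)}_d\lesssim\eps$ and $\Err(M^{(1)}_D)\gtrsim\psi_d(\eps)$ for all $D$.
\end{theorem}

We will repeatedly use that $\langle X,G\rangle\ge0$ when $X$ and $G$ are PSD.
This already shows that $k=1$ is the only case to study.
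Indeed, Jensen's inequality gives $\langle M,\one\one^T\rangle\le-\log k$, so $\langle X-M,\one\one^T\rangle\ge\log k$ for every PSD matrix $X$.
For $k\ge2$, Lemma~\ref{huber} then yields $\eps^{(1)}_d\asymp\Err(M^{(1)}_D)\asymp1$ on every network and in all dimensions.

\begin{proof}[Proof of Theorem~\ref{th1}(a)]
Let $X$ attain $\eps^{(1)}_d$, so that $H(X-M)\lesssim\eps$.
Put $m_j^2=\sum_ip_iM_{ij}^2$ and $\rho(S)=\sum_{j\in S}p_jm_j^2$.
We have $\sum_ip_ie^{M_{ij}}=1$, and $e^x\ge1+x+cx^2$ on $[-B,B]$ with $c=e^{-B}/2$.
Hence
\begin{equation}\label{mean}
\sum_ip_iM_{ij}\le-c\,m_j^2\qquad\text{for every }j.
\end{equation}
Apply Eq.~\ref{test} with $Z=X-M$ and $G=\sqrt\eps\,\one\one^T$.
It gives $\sqrt\eps\,\|M\|^2\lesssim\eps$, so $\Err(M^{(1)}_D)\lesssim\|M\|^2\lesssim\eps^{1/2}$.
It remains to prove the bound $\eps^{3/4}+d^{1/3}\eps^{5/6}$.

Let $S$ have mass $\delta>0$.
Take $G=yy^T$, where $y=t\one+u\one_S$, $t=\eps^{1/4}/2$ and $u=\min\{1,\sqrt\eps/\delta\}/2$.
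Then $|G_{ij}|\le1$, $u^2\delta^2\le\eps$ and $\|G\|^2\le(2t^2+2u^2\delta)^2\lesssim\eps$.
By Eq.~\ref{mean},
\[
\langle X-M,G\rangle\ge-\langle M,G\rangle\ge2c\,tu\,\rho(S)-Bu^2\delta^2 .
\]
So Eq.~\ref{test} gives $tu\,\rho(S)\lesssim\eps$.
That is, for a constant $c_0$ and all sets $S$,
\begin{equation}\label{small}
\rho(S)\le c_0\big(\eps^{3/4}+\eps^{1/4}p(S)\big).
\end{equation}

We now discard three sets of vertices.
The first is $S_1=\{j:m_j^2>2c_0\eps^{1/4}\}$.
Since $c_0\eps^{1/4}p(S_1)\le\rho(S_1)/2$, Eq.~\ref{small} gives $\rho(S_1)\lesssim\eps^{3/4}$.
The second, $S_2$, is the set given by Lemma~\ref{trim} for $S=\mathcal V$ and a parameter $\lambda$.
By Eq.~\ref{small}, $\rho(S_2)\lesssim\eps^{3/4}+\eps^{1/4}d/\lambda^2$.
The third, $S_3$, consists of those $j\notin S_1$ for which the minimum in Eq.~\ref{col} equals $m_j^2$.
For $j\notin S_1$ the right side of Eq.~\ref{col} is $\lesssim(1+\lambda\eps^{1/8})h_j$.
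Summing with weights $p_j$,
\[
\rho(S_3)+\sum_{j\notin S_1\cup S_3}\ \sum_{i\notin S_2}p_ip_j(X_{ij}-M_{ij})^2\lesssim\eps+\lambda\eps^{9/8}.
\]
Let $Y$ be $X$ with the rows and columns in $S_1\cup S_2\cup S_3$ set to zero.
Then $Y$ is PSD of rank at most $d$, and the zeroed entries contribute at most $2\rho(S_1\cup S_2\cup S_3)$ to $\|M-Y\|^2$.
Therefore
\[
\Err(M^{(1)}_D)\lesssim\|M-Y\|^2\lesssim\eps^{3/4}+\eps^{1/4}d/\lambda^2+\lambda\eps^{9/8}.
\]
The choice $\lambda=d^{1/3}\eps^{-7/24}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(b)]
\emph{Step 1: the network.}
Let $0<\eta\le1$, and let $\delta$ be rational with $0<\delta\le\eta^2/2$.
Put
\[
r=d-1,\quad\tau=\delta\eta^2,\quad a=(\tau/r)^{1/4},\quad\delta'=\frac{\delta}{1-\delta},\quad\theta=\frac{\min\{B,1\}}4 .
\]
A fraction $1-\delta$ of the vertices are \emph{ordinary}, with labels $x_i$ spread evenly over $\{\pm1\}^r$.
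The others are \emph{special}, with labels spread evenly over $\{\pm e_1,\dots,\pm e_r\}$.
For ordinary $i,j$, put $z_{ij}=a^2x_i^Tx_j$ and let $\bar z_{ij}$ be the point of $[-\theta,\theta]$ nearest to $z_{ij}$.
Over such pairs, $z_{ij}^2$ has mean $\tau$ and $z_{ij}^4$ has mean at most $3\tau^2$.
Define
\[
w_{ij}=\begin{cases}
1+\theta\delta'^2+\bar z_{ij}&\text{if both are ordinary},\\
1-\theta\delta'+\theta\eta\,x_i^Tx_j&\text{if the pair is mixed},\\
1+\theta&\text{if both are special}.
\end{cases}
\]
The terms containing labels cancel in each row, by the symmetry $x_j\mapsto-x_j$.
As $(1-\delta)\delta'=\delta$, every row has mean $1$.
So the network is regular and $M_{ij}=\log w_{ij}$, with $|M_{ij}|\le B$ because $|w_{ij}-1|\le2\theta$.

On ordinary pairs, $|M_{ij}|\lesssim\delta^2+|z_{ij}|$ and $|M_{ij}-z_{ij}|\lesssim\delta^2+z_{ij}^2$.
On mixed pairs $x_i^Tx_j=\pm1$, so $M_{ij}=-\alpha+\beta x_i^Tx_j$, where
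\[
0<\alpha=-\tfrac12\log\big((1-\theta\delta')^2-\theta^2\eta^2\big)\lesssim\eta^2,\qquad
\beta=\tfrac12\log\frac{1-\theta\delta'+\theta\eta}{1-\theta\delta'-\theta\eta}\asymp\eta .
\]
Special pairs have total mass $\delta^2\le\tau$.
Together these facts give $\|M\|^2\lesssim\tau$.

\emph{Step 2: the factorization has error $\gtrsim\tau$.}
Let $Q$ be the Gram matrix of the vectors $ux_i$ for ordinary $i$ and $-x_i/u$ for special $i$, where $u^2=c_1\sqrt{\delta/r}$ for a small constant $c_1$.
In $\langle M,Q\rangle$, special pairs contribute $0$ and mixed pairs contribute $-2\delta(1-\delta)\beta\le-\delta\beta$.
Ordinary pairs contribute at most $\|M\|u^2\sqrt r$, which is below $\delta\beta/2$ if $c_1$ is small enough.
Moreover, $\|Q\|^2\le u^4r+2\delta+\delta^2/(u^4r)\lesssim\delta$.

Put $Z=M-M^{(1)}_D$.
Then $\langle Z,Q\rangle\le\langle M,Q\rangle\le-\delta\beta/2$, so $\|Z\|^2\gtrsim\tau$ by the Cauchy--Schwarz inequality.
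Rescaling $M^{(1)}_D$ by a positive number cannot bring it closer to $M$, so $\langle Z,M^{(1)}_D\rangle=0$.
Hence $\langle Z,M\rangle=\|Z\|^2\gtrsim\tau$.
Lemma~\ref{huber} with $G=M$ gives $\Err(M^{(1)}_D)\gtrsim\tau$ for every $D$.

\emph{Step 3: LINE(1st) has error $\lesssim\eps$.}
For $t>0$, embed an ordinary vertex as $(ax_i,\alpha/t)\in\mathbb R^d$ and a special vertex as $(\beta x_i/a,-t)$.
The Gram matrix $X$ agrees with $M$ on mixed pairs.
On ordinary pairs, $|X_{ij}-M_{ij}|\lesssim\delta^2+z_{ij}^2+\eta^4/t^2$.
On special pairs, $|x_i^Tx_j|$ has mean $1/r$.
Using $h(z)\le z^2$ on ordinary pairs and $h(z)\le|z|$ on special pairs, we get
\begin{equation}\label{cost}
\eps^{(1)}_d\lesssim\tau^2+\frac{\eta^8}{t^4}+\delta^2\,\big|t^2-\log(1+\theta)\big|+\frac{\delta^{3/2}\eta}{\sqrt r}.
\end{equation}
Consider the following two choices, both compatible with $\delta\le\eta^2/2$:
\begin{align*}
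&\eta=1,&&\delta\asymp\eps^{3/4},&&t^2=\eps^{-1/2};\\
&\eta=\eps^{1/8},&&\delta\asymp\min\{\eps^{1/4},d^{1/3}\eps^{7/12}\},&&t^2=\log(1+\theta).
\end{align*}
For each of them, every term in Eq.~\ref{cost} is $\lesssim\eps$.
The first gives $\tau\asymp\eps^{3/4}$ and the second gives $\tau\asymp\min\{\eps^{1/2},d^{1/3}\eps^{5/6}\}$.
The choice with the larger $\tau$ proves the claim.
\end{proof}

To sum up, let $k=1$, $D\ge d\ge2$ and $0<\eps\le1$.
After rescaling $\eps$ by a constant in part (b), we obtain the worst case over all undirected networks:
\begin{equation}
\sup\big\{\Err(M^{(1)}_D):\eps^{(1)}_d\le\eps\big\}\asymp\eps^{3/4}+\min\{\eps^{1/2},\,d^{1/3}\eps^{5/6}\}.
\end{equation}
For $\eps\le d^{-4}$ this is of order $\eps^{3/4}$, however large the rank $D$ may be.

\end{document}
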